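# A LOCAL LOWER BOUND FOR GRADIENT-BASED RANK-ONE RECOVERY WITH FROZEN SPECTRAL UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank adapter can be grown by repeatedly adding the leading rank-one part of the rescaled negative gradient and freezing it. In a linear model with isotropic inputs, $r$ population stages recover a rank-$r$ target. How many stages are needed behind a nonlinearity? We study the Gaussian Leaky-ReLU teacher–student model with population gradients and spectral amplitudes. For every slope $\alpha\in[0,1)$ and every prescribed sector angle, we construct targets of a fixed rank $r_0$ in all large input dimensions $d$. All iterates stay in the sector, yet the adapter reaches rank $d-1$ while every update remains orthogonal to one left singular vector of the target. The missed singular value is at least $\exp(-(\log d)^{1+o(1)})$ times the Frobenius norm of the target. Hence, in the worst case over dimensions, relative error $\varepsilon$ requires at least $\exp((\log\frac1\varepsilon)^{1-o(1)})$ stages at rank $r_0$. In the same local regime, $O(r\varepsilon^{-4})$ stages always suffice, and an unfrozen variant needs only $O(r\log\frac1\varepsilon)$. The constant $r_0$ is very large, the targets are ill-conditioned, and scalar refinement of the amplitudes is not covered.

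## 1 INTRODUCTION

Sequential rank-one methods pay for each stage with one more stored factor pair. Their stage count is therefore both a running time and an adapter size. Such a method is useful for Low-Rank Adaptation (LoRA, Hu et al., 2022) when this count is governed by the rank of the target and depends little on the size of the layer.

Anonymous (2027) analyzes one such method in a single Gaussian Leaky-ReLU layer. That paper shows that the rescaled negative population gradient equals the parameter residual up to a bias controlled by the teacher–student angle. It deduces recovery of the next singular direction under a spectral-gap condition. It also proves geometric convergence without a gap when the slope is close to one in a dimension-dependent sense (its Corollary C.4). The relative decrease certified there is at most $1/\min\{d,m\}$ per stage for a $d\times m$ layer. The ambient dimension enters because an inexact update can raise the rank of the residual.

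**Problem statement.** Fix the slope and the target rank $r$. Give the method exact gradients, and start every student column as close to its teacher, in relative terms, as desired. Can the ambient dimension in the rate then be replaced by a function of $r$? More modestly, do $C_r\,\mathrm{polylog}(1/\varepsilon)$ stages give relative error $\varepsilon$?

**What a second-order bias can do.** A positive answer looks plausible. The population Hessian at the teacher is exactly a multiple of the identity, and the bias in each column is quadratic in that column's residual. Nevertheless, both answers are negative. Many columns can have residuals in different directions while their biases share one new direction. The shared direction then wins the singular value comparison, and the resulting update gives other columns a residual along it. We arrange for this to repeat until all input directions but one have been used.

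**Contributions.** The first two results concern Gaussian inputs, population gradients and spectral amplitudes.

- For every fixed slope and arbitrarily small sector, a target of large constant rank drives the adapter to rank $d-1$ while the relative error is still at least $\exp(-(\log d)^{1+o(1)})$ (Theorem 4.1). No adversarial tie-breaking is used.
- At that rank, the best uniform geometric rate lies between $1/(2d)$ and $(\log d)^{1+o(1)}/d$. The worst-case stage count over all dimensions is $\exp((\log\frac1\varepsilon)^{1+o(1)})$, whereas an unfrozen variant needs $O(r\log\frac1\varepsilon)$ stages (Proposition 4.2, Corollary 4.3).
- On each constructed instance, the error lower bound persists for sufficiently large fresh batches (Corollary 4.4).

## 2 Related Work

**Greedy low-rank and atomic methods.** DeVore & Temlyakov (1996) proved a polynomial rate for matching pursuit. Livshitz & Temlyakov (2003) gave polynomial lower bounds, and Klusowski & Siegel (2023) determined the sharp exponent. These are the closest lower bounds we know. They use dictionaries designed for the purpose. Here the dictionary is fixed to the rank-one matrices, for which Euclidean matching pursuit terminates after $r$ steps.

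Greedy methods that refit earlier components behave differently. For convex objectives with restricted condition number $\kappa$, the method of Shalev-Shwartz et al. (2011) needs rank $O(r\kappa\log\frac1\varepsilon)$ (Axiotis & Sviridenko, 2021). Our upper bounds adapt standard arguments from these two lines of work and serve to calibrate the lower bound.

**Sequential and gradient-based adaptation.** Alizadeh Vandchali et al. (2025) bound error propagation in sequential linear regression. Su et al. (2026) show, in the linear model, that parallel deflation corrects errors that sequential deflation freezes. Zhang et al. (2025) give conditions for linear convergence of jointly trained, preconditioned LoRA in a Gaussian ReLU model. We take our model, algorithm and gradient decomposition from Anonymous (2027). We know of no earlier lower bound on the stage count of that algorithm.

**Tools.** On our instances the algorithm becomes block coordinate descent with the Gauss–Southwell rule (see Nutini et al., 2015). Stich et al. (2017) show that this rule need not outperform uniform selection. The use of a 2-adic valuation to prove that real quantities do not vanish is familiar from Monsky (1970). Our hierarchy of delays is in the spirit of bounded-hop shortcut constructions (Alon & Schieber, 1987).

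## 3 Setup and Algorithm

Fix $\alpha\in[0,1)$ and let $\sigma_\alpha(y)=\max\{y,\alpha y\}$. The teacher is $W^\star=W_0+\Delta\in\mathbb R^{d\times m}$, where $\Delta$ has rank $r$. For $x\sim\mathcal N(0,I_d)$, set

$$\mathcal L(W)=\tfrac12\mathbb E\left\|\sigma_\alpha(x^\top W)-\sigma_\alpha(x^\top W^\star)\right\|^2,\qquad \mu=\frac{1+\alpha^2}{2},\qquad \lambda=\frac{(1-\alpha)^2}{2\pi\mu}\in\Big(0,\frac1\pi\Big].$$

**Algorithm 1** (frozen spectral updates). Start from $\widehat\Delta^{(0)}=0$. For $k=1,2,\dots$:

1. Compute $A_k=-\nabla\mathcal L(W_0+\widehat\Delta^{(k-1)})/\mu$.
2. Take a leading pair $(u_k,v_k)$ of unit singular vectors of $A_k$.
3. Set $U_k=\sigma_1(A_k)u_kv_k^\top=u_ku_k^\top A_k$ and $\widehat\Delta^{(k)}=\widehat\Delta^{(k-1)}+U_k$.

This is the algorithm of Anonymous (2027) with population gradients and no scalar refinement, as in its Corollary C.4.

For comparison, the *unfrozen variant* maintains an orthogonal projection $\Pi_k$, with $\Pi_0=0$. It enlarges the range of $\Pi_{k-1}$ by a leading left singular vector of $(I-\Pi_{k-1})A_k$, unless this matrix is zero. It then adds $\Pi_kA_k$ to the adapter. This variant also uses one gradient per stage and has rank at most $k$ after $k$ stages.

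Fix $\rho\in(0,1/6]$. An instance is **$\rho$-local** if every teacher column $w_j^\star$ is nonzero and $\|\Delta_j\|\le\rho\|w_j^\star\|$, where $\Delta_j$ is the corresponding column of $\Delta$.

## 4 Theory

We first state the lower bound and the upper bounds that frame it. Four lemmas then describe the mechanism. All proofs are in Appendix A. Asymptotic notation refers to fixed $\alpha$, $\rho$ and $r$.

### 4.1 Almost full rank from a constant-rank target

**Theorem 4.1** (Rank inflation). *For every $\alpha\in[0,1)$ and $\rho\in(0,1/6]$ there is $r_0$ with the following property. Let $r\ge r_0$ and $\gamma>0$. For all sufficiently large $d$, there are a $\rho$-local instance with $m\le d\log d$ and $\operatorname{rank}\Delta=r$, a unit left singular vector $e_0$ of $\Delta$, and a stage $k_\star\ge d-1$ such that Algorithm 1 satisfies:*

1. *The leading singular value of $A_k$ is simple for every $k\le k_\star$.*
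2. *$\operatorname{rank}\widehat\Delta^{(k_\star)}=d-1$.*
3. *For every $k\le k_\star$, we have $e_0^\top U_k=0$ and*

$$\|\Delta-\widehat\Delta^{(k)}\|_F\ \ge\ \|e_0^\top\Delta\|\ \ge\ \exp\!\big(-(\log d)^{1+\gamma}\big)\,\|\Delta\|_F .$$

### 4.2 Upper bounds and stage complexity

**Proposition 4.2** (Local upper bounds). *On a $\rho$-local instance of rank $r$, both methods keep every student column within angle $2\rho$ of its teacher. Moreover,*

$$\frac{\|\Delta-\widehat\Delta^{(k)}\|_F^2}{\|\Delta\|_F^2}\le\begin{cases}2\min\left\{\sqrt{r/(r+k)},\ e^{-k/(2d)}\right\}&\text{for Algorithm 1},\\[2pt] 2e^{-k/(2r)}&\text{for the unfrozen variant}.\end{cases}$$

Let $\mathrm{St}_r(\varepsilon)$ be the largest number of stages that Algorithm 1 needs to reach relative Frobenius error $\varepsilon$, over all dimensions, all $\rho$-local instances of rank $r$, and all runs.

**Corollary 4.3** (Limits of improvement). *Let $r\ge r_0$.*

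1. *As $\varepsilon\to0$,*
$$\exp\!\big((\log\tfrac1\varepsilon)^{1-o(1)}\big)\le\mathrm{St}_r(\varepsilon)\le4r\varepsilon^{-4}.$$
2. *Suppose that Algorithm 1 satisfies $\|\Delta-\widehat\Delta^{(k)}\|_F^2\le Ce^{-c_dk}\|\Delta\|_F^2$ for all $k$ and all $\rho$-local instances of rank $r$ and input dimension $d$, with $C$ independent of $d$. Then $c_d\le(\log d)^{1+o(1)}/d$.*

**Corollary 4.4** (Fresh batches). *Fix an instance from Theorem 4.1. Run Algorithm 1 with the empirical gradient of $N$ fresh samples at each stage. With probability tending to one as $N\to\infty$, the error is at least $\frac12\|e_0^\top\Delta\|$ for all $k\le k_\star$.*

### 4.3 The mechanism

Consider one teacher column $t\ne0$ and one student column $w\neq0$. Write

$$z=t-w,\qquad f(w)=\mu^{-1}\mathbb E\big(\sigma_\alpha(x^\top w)-\sigma_\alpha(x^\top t)\big)^2,\qquad a=-\tfrac12\nabla f(w).$$

Thus $a$ is the corresponding column of $A_k$. For $\|t\|=1$, put $z_\perp=z-\langle z,t\rangle t$ and $G(z)=\|z_\perp\|z_\perp$.

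**Lemma 4.5** (One column).

1. *We have $\frac12\|z\|^2\le f(w)\le\|z\|^2$. For every orthogonal projection $\Pi$, $f(w+\Pi a)\le f(w)-\|\Pi a\|^2$. In particular, no sequence of such steps increases $\|z\|^2$ by more than a factor of two.*
2. *Let $\|t\|=1$, $\|z\|\le1/4$ and $\theta=\angle(w,t)$. Then $a=z-b(z)$, where*
$$b(z)=\lambda\left[\frac{G(z)}{\|w\|^2}+(\theta-\sin\theta\cos\theta)\,t\right].\tag{1}$$
*Moreover, $\|b(z)-\lambda G(z)\|\le5\lambda\|z\|^3$ and $\|b(z)\|\le\|z\|^2$.*

**Sign-symmetric instances.** A *type* $c$ consists of a unit teacher $t_c\in\mathbb R^d$, a weight $\omega_c>0$, and an initial residual $z_c$ of norm at most $\rho$ along one coordinate axis. Let $I_c$ be the union of the supports of these two vectors. For each of the $2^{|I_c|}$ diagonal sign matrices $\Sigma$ on $I_c$, include the teacher column and target column

$$\sqrt{\omega_c2^{-|I_c|}}\;\Sigma t_c\qquad\text{and}\qquad\sqrt{\omega_c2^{-|I_c|}}\;\Sigma z_c .$$

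With $W_0=W^\star-\Delta$, a finite family of types defines a $\rho$-local instance.

Let $b_c$ be the map (1) for the teacher $t_c$, and let $a_c=z_c-b_c(z_c)$. A *hit* on coordinate $i$ replaces $z_{c,i}$ by $b_c(z_c)_i$ for every $c$. It has no effect on a type with $i\notin I_c$. The *score* of $i$ is

$$\psi_i=\sum_c\omega_ca_{c,i}^2 .$$

**Lemma 4.6** (Reduction to coordinates). *Repeatedly hitting a coordinate of largest score is a run of Algorithm 1. Along this run, $A_kA_k^\top=\operatorname{diag}(\psi_i)$, and the rows of $\widehat\Delta^{(k)}$ are mutually orthogonal. So are the rows of $\Delta$.*

We will not control the order of the hits. The next lemma gives a type whose bias survives in any order.

**Labels and depth.** Consider a type on coordinates $1,\dots,J+1$, with hits only on $1,\dots,J$. Initially coordinate $1$ has label $0$ and the others have label $\infty$. The *depth* $q$ is the smallest label. A hit on $i$ at depth $q$ gives $i$ the label $q+1$. The depth never decreases, and every finite label equals $q$ or $q+1$.

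**Lemma 4.7** (Persistent bias). *There is $C=C(\alpha,\rho)$ such that, for every $J\ge1$, there are a unit vector $t\in\mathbb R^{J+1}$ and $\rho_J\in(0,\rho]$ with the following property. Start from $z=\rho_Je_1$ and apply any finite sequence of hits on $1,\dots,J$. If the resulting depth is at most $3J$, then*

$$|a_{J+1}|\ge\eta_J:=\exp\!\big(-e^{CJ^2}\big).$$

**Levels.** For the run of Lemma 4.6, let $k(\tau)$ be the first stage at which all scores are at most $e^{-\tau}$. It is finite because each stage lowers $2\mathcal L/\mu$ by at least the largest score. The *window* $[\tau,\tau']$ consists of the stages $k(\tau)\le k<k(\tau')$. A coordinate is *quiet* in a window if it is hit at most once there. It is *open at level $\tau$* if it is hit before stage $k(\tau)$.

**Lemma 4.8** (Quiet coordinates). *Coordinate $i$ is quiet in $[\tau,\tau']$ if*

$$\sum_{c:\,i\in I_c}e^{\tau'}\min\left\{\omega_c,\ \frac{64|I_c|^2e^{-2\tau}}{\omega_c}\right\}\le1.\tag{2}$$

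*Types whose residual is zero at stage $k(\tau)$ may be omitted from the sum.*

**How the lemmas combine.** A type keeps a small depth if a few windows cover the run and, in each of them, one of its coordinates is open and quiet. Suppose that $K\gg\eta_J^{-2}$ such types of weight about $e^{-\tau}$ share their last coordinate. Their biases force a hit on that coordinate by level $\tau$. Each open coordinate then serves later types, so the number of open coordinates grows geometrically. The proof schedules this growth so that it finishes at level $(\log d)^{1+o(1)}$.

## 5 Discussion

Columnwise closeness gives a gradient with small relative error at every stage. Theorem 4.1 shows that this does not keep a frozen adapter small at high accuracy. It is consistent with the recovery theorem of Anonymous (2027), which also requires errors to be small relative to a spectral gap. It shows that a gap-free geometric rate at a fixed slope must depend almost linearly on the input dimension, even at constant target rank. By Lemma 4.5, the same conclusions hold for the prediction loss.

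**Implication for freezing.** The unfrozen variant reaches the error level of Theorem 4.1 with rank $O((\log d)^{1+\gamma})$ on the same instance. Algorithm 1 has not passed that level at rank $d-1$. The worst-case cost of freezing is therefore nearly exponential.

## 6 Limitations and Future Work

The result is asymptotic and worst-case. The rank $r_0$ is enormous, the target is ill-conditioned, and the teacher columns have very different norms. Nothing is claimed for rank-one targets or typical instances. The bounds do not decide whether $\mathrm{St}_r(\varepsilon)$ grows like a power of $1/\varepsilon$ or slightly more slowly. Line search and free two-factor updates are outside the proof. Corollary 4.4 gives no quantitative batch size.

## A Proofs of Main Theory Results

### A.1 Proof of Lemma 4.5

Write $\sigma_\alpha(y)=\frac{1+\alpha}2y+\frac{1-\alpha}2|y|$. Odd and even functions of $x$ are orthogonal, so

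$$\mu f(w)=\tfrac{(1+\alpha)^2}{4}\|z\|^2+\tfrac{(1-\alpha)^2}{4}\,\mathbb E\big(|x^\top w|-|x^\top t|\big)^2 .$$

The two coefficients sum to $\mu$, and the first is at least $\mu/2$. The expectation lies in $[0,\|z\|^2]$. This proves the bounds on $f$.

Expanding the square shows that $f(w)-\|w\|^2$ is an affine function minus a positive multiple of the convex function $\mathbb E|x^\top w||x^\top t|$. It is therefore concave, and

$$f(w+v)\le f(w)-2\langle a,v\rangle+\|v\|^2 .$$

Taking $v=\Pi a$ proves part 1.

For $\|t\|=1$, the kernel formula of Cho & Saul (2009) gives

$$\mathbb E|x^\top w||x^\top t|=\tfrac2\pi\|w\|\big(\sin\theta+(\tfrac\pi2-\theta)\cos\theta\big).$$

Hence $f(w)=\|z\|^2-2\lambda\|w\|(\sin\theta-\theta\cos\theta)$. Differentiation gives

$$a=z-\lambda\big(\theta t-\sin\theta\,w/\|w\|\big),$$

which is the decomposition in Anonymous (2027, Appendix A.3). Substituting $w/\|w\|=\cos\theta\,t-z_\perp/\|w\|$ and $\sin\theta=\|z_\perp\|/\|w\|$ yields (1).

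For $\|z\|\le1/4$, we have $|\|w\|^{-2}-1|\le4\|z\|$ and $\theta\le\arcsin\|z\|\le1.1\|z\|$. Also $0\le\theta-\sin\theta\cos\theta\le\frac23\theta^3\le\|z\|^3$. These give the cubic error bound, and then $\|b(z)\|\le\frac94\lambda\|z\|^2\le\|z\|^2$. □

### A.2 Proof of Proposition 4.2

Both methods take steps $w\mapsto w+\Pi a$ in each column. By Lemma 4.5, $\|z\|\le\sqrt2\rho\|t\|\le\|t\|/4$ throughout. The angle is thus at most $\arcsin(\sqrt2\rho)\le2\rho$. By homogeneity, $\|a-z\|\le\|z\|/4$.

Let $R=\Delta-\widehat\Delta^{(k-1)}$, and let $F=2\mathcal L/\mu$ at the current iterate. Summing over columns,

$$\tfrac12\|R\|_F^2\le F\le\|R\|_F^2,\qquad\langle A_k,R\rangle\ge\tfrac34\|R\|_F^2 .$$

For Algorithm 1, $R$ has rank at most $n=\min\{r+k-1,d\}$. Hence $\langle A_k,R\rangle\le\sigma_1(A_k)\sqrt n\|R\|_F$. The stage lowers $F$ by at least $\sigma_1(A_k)^2\ge F/(2n)$. Multiply these estimates and use $\sum_{j=0}^{k-1}(r+j)^{-1}\ge\log\frac{r+k}{r}$.

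For the unfrozen variant, put $\Pi=\Pi_{k-1}$ and $\beta=\sigma_1((I-\Pi)A_k)$. Then $\|\Pi_kA_k\|_F^2=\|\Pi A_k\|_F^2+\beta^2$. The matrix $(I-\Pi)R=(I-\Pi)\Delta$ has rank at most $r$, so

$$\langle A_k,R\rangle\le\|\Pi A_k\|_F\|\Pi R\|_F+\beta\sqrt r\,\|(I-\Pi)R\|_F\le\sqrt r\,\|\Pi_kA_k\|_F\|R\|_F .$$

The stage therefore lowers $F$ by at least $\|\Pi_kA_k\|_F^2\ge F/(2r)$. □

### A.3 Proof of Lemma 4.6

The map $(t,z)\mapsto a$ is positively homogeneous of degree one and commutes with orthogonal maps. Also $a\in\operatorname{span}\{t,z\}$. Suppose that the current residual columns of type $c$ are $\sqrt{\omega_c2^{-|I_c|}}\,\Sigma z_c$, with $z_c$ supported on $I_c$. Then the columns of $A_k$ have the same form with $a_c$ in place of $z_c$.

Summing over $\Sigma$ cancels the off-diagonal entries of $A_kA_k^\top$ and leaves the scores on the diagonal. If $\psi_i$ is largest, then $U_k=e_ie_i^\top A_k$ is a valid update. It performs a hit on $i$ and preserves the form of the columns. The same sign cancellation applies to $\Delta$ and $\widehat\Delta^{(k)}$. □

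### A.4 Proof of Lemma 4.7

Set $Q=3J$. For $1\le l\le J$, let

$$\gamma_l=2^{(Q+2)l},\qquad t_l=2^{-\gamma_l},$$

and let $t_{J+1}=(1-\sum_{l\le J}t_l^2)^{1/2}\ge\frac12$. We consider only states of depth $q\le Q$.

**Step 1: leading coefficients.** Attach a number $y_i$ to each coordinate of finite label, starting with $y_1=1$. Let $Y\in\mathbb R^{J+1}$ have entries $y_i$ on the coordinates of label $q$ and zeros elsewhere. Put

$$P=\langle Y,t\rangle,\qquad V=\|Y_\perp\|=\sqrt{\|Y\|^2-P^2}.$$

A hit on $i$ sets

$$y_i\leftarrow G(Y)_i=V\,(Y_i-t_iP).\tag{3}$$

All these numbers are algebraic. Since $G(Y)_{J+1}=-VPt_{J+1}$, we first bound $|VP|$ from below.

**Step 2: no exact cancellation.** Extend the 2-adic valuation of $\mathbb Q$ to the algebraic numbers, and let $\deg$ be its negative, with $\deg0=-\infty$. Degrees add under multiplication. The degree of a sum is at most the largest degree of a term, with equality when exactly one term attains it. We have $\deg t_l=\gamma_l$ for $l\le J$.

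We claim that a coordinate $i$ of finite label $n\ge1$ satisfies

$$\deg(t_iy_i)=2^n\gamma_1+2\gamma_i+4\sum_{l\le J}c_l\gamma_l\tag{4}$$

for some nonnegative integers $c_l$ with sum $2^{n-1}-1$.

Assume this in the current state. If $q=0$, then $P=t_1$. If $q\ge1$, take a coordinate $i$ of label $q$ and write $\deg(t_iy_i)-2^q\gamma_1$ in base $2^{Q+2}$. There are no carries, and position $i$ is the only one whose digit is $2$ modulo $4$. Thus the terms of $P$ have distinct finite degrees.

In both cases, $\deg P=\max_l\deg(t_lY_l)$ is finite, and $\deg Y_l<\deg P$ for every $l$. It follows that

$$\deg V=\deg P,\qquad\deg(Y_i-t_iP)=\gamma_i+\deg P\quad(i\le J).$$

After the update (3), $\deg(t_iy_i)=2\gamma_i+2\deg P$. This has the form (4) with $n=q+1$, which closes the induction. In particular, $VP\ne0$.

**Step 3: a quantitative bound.** We use Liouville's norm argument. While the depth is constant, $Y$ changes only by losing entries, so it takes at most $J$ values. Along a given hit sequence, all values of $y_i$, $P$ and $V$ therefore lie in a field obtained by adjoining at most $J(Q+1)$ square roots. Its degree over $\mathbb Q$ is at most $2^{J(Q+1)}$.

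Let $\Gamma=2^{\gamma_J}$, $D_n=\Gamma^{3(2^n-1)}$ and $H_n=(4J)^{2^n-1}$. We claim that, for a coordinate of label $n$, the number $D_ny_i$ is an algebraic integer and all conjugates of $y_i$ have modulus at most $H_n$.

If this holds at label $q$, then $\Gamma D_qP$, $\Gamma D_qV$ and $\Gamma^2D_q(Y_i-t_iP)$ are algebraic integers. The conjugates of $P$, $V$ and $Y_i-t_iP$ are bounded by $H_q$, $2JH_q$ and $2H_q$, respectively. Now (3) gives the claim at label $q+1$.

Put $E=(4J\Gamma^3)^{2^{Q+1}}$. The number $\Gamma^2D_q^2VP$ is a nonzero algebraic integer whose conjugates are bounded by $E$. Their product has modulus at least one, and $\Gamma^2D_q^2\le E$. Hence

$$|VP|\ge E^{-2^{J(Q+1)}} .$$

Since $\log E\le e^{O(J^2)}$, there is a number $X$, independent of the hit sequence, with $\max\{100J,1/\lambda,1/\rho\}\le X\le\exp(e^{O(J^2)})$ and

$$|y_i|\le X,\qquad\|Y\|\le X,\qquad|G(Y)_{J+1}|\ge1/X.\tag{5}$$

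**Step 4: the actual residual.** Let $\delta=X^{-6Q-8}$ and $\rho_J=\delta/\lambda\le\rho$. Lemma 4.5 keeps $\|z\|\le1/4$ along every hit sequence. Coordinates of label $\infty$ have $z_i=0$. We claim that a coordinate of finite label $n$ satisfies

$$\big|\lambda\delta^{-2^n}z_i-y_i\big|\le X^{6n}\delta.\tag{6}$$

This holds initially. Assume it at depth $q$, and set $\widetilde Y=\lambda\delta^{-2^q}z$. The entries of $\widetilde Y$ with label $q+1$ have modulus at most $2X\delta$. Therefore $\|\widetilde Y-Y\|\le X^{6q+2}\delta\le1$.

Use Lemma 4.5 and the inequality $\|G(\widetilde Y)-G(Y)\|\le(\|\widetilde Y\|+\|Y\|)\|\widetilde Y-Y\|$ to obtain

$$\big\|\lambda\delta^{-2^{q+1}}b(z)-G(Y)\big\|\le3X^{6q+3}\delta+5\lambda^{-1}\delta(2X)^3\le X^{6(q+1)}\delta.\tag{7}$$

Thus the next hit preserves (6).

The right side of (7) is at most $1/(2X)$. Since $z_{J+1}=0$, equations (5) and (7) give

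$$|a_{J+1}|=|b(z)_{J+1}|\ge\frac{\delta^{2^{Q+1}}}{2X}\ge\exp\!\big(-e^{CJ^2}\big)$$

for a suitable $C=C(\alpha,\rho)$. □

### A.5 Proof of Lemma 4.8

At stage $k(\tau)$, every type satisfies $\omega_c\|a_c\|^2\le|I_c|e^{-\tau}$ and $\|z_c\|\le\frac43\|a_c\|$. By Lemma 4.5, at this and every later stage,

$$\|b_c(z_c)\|\le\|z_c\|^2\le\zeta_c:=\min\left\{\frac1{16},\ \frac{4|I_c|e^{-\tau}}{\omega_c}\right\}.$$

Once $i$ has been hit in the window, $z_{c,i}$ equals a value of $b_c(z_c)_i$ from one of these stages. From then on, $|a_{c,i}|\le2\zeta_c$. A zero residual stays zero and contributes nothing. By (2), $\psi_i\le e^{-\tau'}$ at all subsequent stages. Every hit before stage $k(\tau')$ has a larger score, so $i$ is not hit again in the window. □

### A.6 Proof of Theorem 4.1

The construction has phases $s=1,2,\dots$, each divided into tasks. A task introduces new coordinates and the types that force hits on them.

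**Step 1: constants.** Let $J_s=2s+1$ and $K_s=\lceil\exp(e^{C_1s^2})\rceil$. Choose $C_1=C_1(\alpha,\rho)$ so large that

$$K_s>8\eta_{J_s}^{-2},\qquad K_s\ge512(J_s+1)^2\qquad(s\ge1).\tag{8}$$

Put $L_s=(s+1)K_s$. For an integer $n_1\ge8$, define $n_{s+1}=\lfloor2^{n_s/2}\rfloor$. This sequence eventually exceeds every exponential tower of fixed height in $s$. Each term is nondecreasing in $n_1$ and tends to infinity with it. We may therefore fix $n_1$ so that $n_s\ge(s+3)L_s$ for all $s$. Set $r_0=n_1^2+1$.

Let $r\ge r_0$ and $d>r$. The parameters of phase $s$ are

$$\nu_s=\min\{n_s,\lceil\log_2d\rceil\},\quad M_s=L_s\nu_s,\quad g_s=\lceil M_s^{1/s}\rceil,\quad h_s=\log(2L_s),\quad\Lambda_s=5h_sg_s .$$

Within a phase we drop the subscript. Define delays $\ell_j=g^{s-j}$ for $0\le j\le s$, so that $\ell_0\ge M$ and $\ell_s=1$. Let $B_p=2^{\lfloor p/L\rfloor}$ for $p\ge0$, and $B_p=1$ for $p<0$.

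**Step 2: coordinates.** Index the coordinates by $0,\dots,d-1$. Call $1,\dots,r-1$ the *roots*. Phase $s$ draws on a stock $\mathcal S_s$ of earlier coordinates. The first stock consists of the roots, and $\mathcal S_{s+1}$ consists of all coordinates introduced in phase $s$.

Phase $s$ has tasks $p=0,\dots,M-1$. Task $p$ introduces $s+1$ disjoint batches $\mathcal N_{p,0},\dots,\mathcal N_{p,s}$, each containing $B_p$ new coordinates. Make the following assignments, using distinct stock coordinates for distinct reservations.

- **Anchor.** Reserve $o_s\in\mathcal S_s$ for later phases.
- **Carriers.** Reserve $L$ stock coordinates. From these and the batches $\mathcal N_{p',0}$ with $p'<p$, choose a set $\mathcal C_p$ of size $LB_p$. This is possible because $L+\sum_{0\le p'<p}B_{p'}\ge LB_p$.
- **Holders.** For $0\le j\le s$, let $\mathcal H_{p,j}=\mathcal N_{p-\ell_j,j}$ if $p\ge\ell_j$. Otherwise let $\mathcal H_{p,j}$ be one stock coordinate reserved for the pair $(p,j)$. The second case always applies when $j=0$. In both cases, $|\mathcal H_{p,j}|=B_{p-\ell_j}$.

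Task $p$ has $LB_p$ *routes*. A route is a list of $J_s+1$ distinct coordinates

$$(o_1,\dots,o_{s-1},\ i_0,\dots,i_s,\ i_{\rm car},\ i_{\rm new}),\qquad i_j\in\mathcal H_{p,j},\quad i_{\rm car}\in\mathcal C_p,\quad i_{\rm new}\in\bigcup_j\mathcal N_{p,j}.$$

Distribute each position evenly over its allowed set. Among the routes of task $p$:

- each carrier occurs once;
- each new coordinate occurs $K$ times;
- each coordinate of $\mathcal H_{p,j}$ occurs $LB_p/B_{p-\ell_j}\le L2^{\ell_j}\le e^{h\ell_j}$ times.

Every route begins at a root.

Stop when $d-r$ new coordinates have been introduced. In the last task, discard any surplus new coordinates and the routes ending in them. Let $S$ be the last phase. There are at most $K_Sd$ routes.

The stocks are large enough. Phase $s$ reserves at most $1+L+(s+1)M\le(s+3)L\nu_s\le n_s^2$ coordinates, and $|\mathcal S_1|\ge n_1^2$. A phase $s<S$ introduces $(s+1)L(2^{\nu_s}-1)\ge2^{\nu_s}$ coordinates. This forces $2^{\nu_s}<d$, so

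$$\nu_s=n_s<\log_2d\qquad\text{and}\qquad|\mathcal S_{s+1}|\ge2^{n_s}\ge n_{s+1}^2\qquad(s<S).\tag{9}$$

**Step 3: types and weights.** Define

$$T=\max\Big\{\log(8K_S^2d),\ \max_{s\le S}h_sg_s^s,\ \max_{s\le S}M_s\Lambda_s\Big\},\qquad\xi_s=6(s-1)T,\qquad\tau_\star=6ST .$$

Task $p$ of phase $s$ has the *deadline*

$$\tau_p=\xi_s+T+p\Lambda\ \in\ [\xi_s+T,\ \xi_s+2T].$$

The instance has three kinds of types.

- **Routes.** Each route $c$ carries the type of Lemma 4.7 with $J=J_s$, placed on its coordinates in order. If $\tau_c$ is the deadline of its task, its weight lies in $(e^{-\tau_c}/8,\ e^{-\tau_c}/4)$.
- **Starters.** Each root $i$ has a type with teacher $e_i$, residual $\rho e_i$, and weight in $(2\rho^{-2},3\rho^{-2})$.
- **Probes.** Each $i\ne0$ has a type with teacher $e_i$, residual $\rho e_0$, and weight in $(e^{-\tau_\star}/(8d),\ e^{-\tau_\star}/(4d))$.

Steps 4 and 5 hold for all weights in these intervals and every run of Lemma 4.6.

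A starter has zero bias by (1). Its root therefore has score greater than one until it is first hit, and that hit sets the starter's residual to zero. Routes and probes have total weight at most one, and $\|a_c\|\le1$ for every type. It follows that **each root is hit exactly once before stage $k(0)$**. From that stage on, the starters can be ignored.

**Step 4: quiet windows.** Fix a route of task $p$ in phase $s$. Assign windows to its coordinates as follows.

| Coordinate | Windows |
|---|---|
| $o_{s'}$, for $s'<s$ | $[\xi_{s'},\ \xi_{s'}+3T]$ and $[\xi_{s'}+3T,\ \xi_{s'+1}]$ |
| $i_0$ | $[\xi_s,\ \tau_p-h\ell_0]$ |
| $i_j$, for $1\le j\le s$ | $[\tau_p-h\ell_{j-1},\ \tau_p-h\ell_j]$ |
| $i_{\rm car}$ | $[\tau_p-h,\ \tau_p]$ |

Since $h\ell_0\le T$, these $3s$ windows tile $[0,\tau_p]$. We show that each coordinate is quiet in its assigned windows.

Call a term of (2) the *cost* of its type. By (8), a route $c$ of phase $s''$ has cost at most

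$$\min\left\{\tfrac14e^{\tau'-\tau_c},\ K_{s''}\,e^{\tau_c+\tau'-2\tau}\right\}\tag{10}$$

in the window $[\tau,\tau']$.

Each listed window has length at most $3T$ and lies in an interval $[\xi_{s'},\xi_{s'+1}]$, where $s'=s$ except for anchors. A route from a phase before $s'$ has $\tau_c\le\tau-4T$. A route from a phase after $s'$ has $\tau_c\ge\tau'+T$. In either case, (10) is at most $K_Se^{-T}$. All these routes together cost at most $K_S^2de^{-T}\le1/8$. The one probe containing the coordinate costs at most $1/4$. It remains to show that the routes of phase $s'$ cost at most $1/2$.

*Anchors.* No route of phase $s'$ contains $o_{s'}$.

*Holders.* At most $e^{h\ell_j}$ routes of task $p$ contain $i_j$, and each costs at most $\frac14e^{-h\ell_j}$. If $i_j$ comes from the stock, no other route of this phase contains it. Otherwise $j\ge1$, and the only others are the $K$ routes ending in $i_j$. Their deadline is $\tau_p-\Lambda\ell_j$. Since $\ell_{j-1}=g\ell_j$, they satisfy

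$$\tau_c+\tau'-2\tau\le(2hg-\Lambda)\ell_j\le-3h .$$

As $e^h\ge2K$, the total cost is at most $\frac14+K^2e^{-3h}\le\frac12$.

*Carriers.* A task $p'\ge p$ has at most one route containing $i_{\rm car}$. A task $p'<p$ has at most $K$. Their total cost is at most

$$\frac14\sum_{n\ge0}e^{-n\Lambda}+K^2\sum_{n\ge1}e^{2h-n\Lambda}\le\frac38+2K^2e^{-3h}\le\frac12 .$$

Lemma 4.8 now gives the claim.

**Step 5: every new coordinate is open at its deadline.** We use induction over the tasks in order. Consider a route of task $p$ in phase $s$.

Each coordinate in the table is open at the start of its windows. Indeed, the stock $\mathcal S_{s'}$ is open at level $\xi_{s'}$, by Step 3 for $s'=1$ and by induction otherwise. A holder from a batch is open at level $\tau_p-\Lambda\ell_j\le\tau_p-h\ell_{j-1}$. A carrier from a batch is open at level $\tau_p-\Lambda\le\tau_p-h$.

Suppose that $i_{\rm new}$ is not hit before stage $k(\tau_p)$. The labels of Lemma 4.7 are then defined for this route up to that stage. At stage $k(0)$ its depth is at most one, because its first coordinate has been hit only once.

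The depth rises by at most two in each window. To see this, let it be $q$ at the start. The assigned coordinate is open, so its label is at most $q+1$. It is hit at most once, and a hit raises a finite label by at most one. The depth never exceeds this label.

At stage $k(\tau_p)$, the depth is therefore at most $1+6s\le3J_s$. This holds for all $K_s$ routes ending in $i_{\rm new}$. By Lemma 4.7 and (8), at that stage

$$\psi_{i_{\rm new}}\ge K_s\cdot\frac{e^{-\tau_p}}8\cdot\eta_{J_s}^2>e^{-\tau_p}.$$

This contradicts the definition of $k(\tau_p)$ and completes the induction.

Set $k_\star=k(\tau_\star)-1$. Every coordinate $i\neq0$ is hit by stage $k_\star$, so $k_\star\ge d-1$.

**Step 6: the missed direction, the rank, and ties.** Only probes contain coordinate $0$. Its score is always at most $e^{-\tau_\star}/4$, so it is not hit at any stage $k\le k_\star$. Hence $e_0^\top U_k=0$ at these stages.

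Along any hit sequence avoiding $0$, the probe of $i$ has residual $\rho e_0+\chi_ne_i$ after $n$ hits on $i$. By (1), $\chi_0=0$ and $\chi_{n+1}=\phi(\chi_n)$, where

$$\phi(\chi)=\lambda(\theta-\sin\theta\cos\theta),\qquad\theta=\arctan\frac{\rho}{1-\chi}.$$

On $[0,1)$, the function $\phi$ is strictly increasing with values in $(0,1/2)$. Therefore $0=\chi_0<\chi_1<\chi_2<\cdots$.

It follows that every row $i\ne0$ of $\widehat\Delta^{(k_\star)}$ is nonzero. These rows are orthogonal by Lemma 4.6, and row $0$ vanishes. Thus $\operatorname{rank}\widehat\Delta^{(k_\star)}=d-1$.

It also follows that the probe of $i$ always has $a_i=\chi_n-\chi_{n+1}\ne0$. Fix a finite hit sequence avoiding $0$. The resulting vectors $a_c$ do not depend on the weights. For distinct nonzero $i,i'$, the difference $\psi_i-\psi_{i'}$ is a linear form in the weights. Its coefficient on the probe of $i$ is nonzero, so it vanishes only on a hyperplane.

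There are countably many such hyperplanes. Choose the weights in the open box of Step 3 and outside all of them. The largest score is then unique at every stage $k\le k_\star$. By Lemma 4.6, the leading singular value is simple, and our run is the only run of Algorithm 1 up to stage $k_\star$.

**Step 7: sizes.** The nonzero rows of $\Delta$ are row $0$ and the $r-1$ root rows. They are orthogonal. Hence $\operatorname{rank}\Delta=r$, and $e_0$ is a left singular vector. The weights give

$$\|e_0^\top\Delta\|^2\ge\frac{\rho^2e^{-\tau_\star}}{16},\qquad\|\Delta\|_F^2\le3r.\tag{11}$$

Let $d\to\infty$. Then $S\to\infty$, and (9) gives $n_{S-1}<\log_2d$. The tower growth of $n_s$ implies that $K_S$, $L_S$, $h_S$ and $2^S$ are all $(\log d)^{o(1)}$. Uniformly over $s\le S$,

$$M_s\le(\log d)^{1+o(1)},\qquad g_s^s\le2^SM_s\le(\log d)^{1+o(1)}.$$

Fix $s_0$. For $s\le s_0$, we have $g_s\le L_sn_s$, which does not depend on $d$. For $s>s_0$, we have $g_s\le2M_s^{1/s_0}$. Since $s_0$ is arbitrary, $\max_{s\le S}g_s=(\log d)^{o(1)}$. Consequently,

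$$\tau_\star=6ST\le(\log d)^{1+o(1)}.$$

Together with (11), this gives the error bound for all large $d$.

Finally, each route contributes at most $2^{2S+2}$ columns, each starter two, and each probe four. Thus $m\le2^{2S+2}K_Sd+2r+4d\le d\log d$ for all large $d$. □

### A.7 Proofs of Corollaries 4.3 and 4.4

The upper bound on $\mathrm{St}_r(\varepsilon)$ follows from Proposition 4.2. For the lower bound, fix $\gamma>0$ and take

$$d=\Big\lfloor\exp\!\Big(\big(\log\tfrac1{2\varepsilon}\big)^{1/(1+\gamma)}\Big)\Big\rfloor .$$

For small $\varepsilon$, Theorem 4.1 gives relative error at least $2\varepsilon$ throughout the first $d-1$ stages. Hence $\mathrm{St}_r(\varepsilon)\ge d$. Since $\gamma$ is arbitrary, part 1 of Corollary 4.3 follows.

For part 2, apply the assumed bound to the instance of Theorem 4.1 at $k=d-1$. For every $\gamma>0$ and all large $d$, this gives $(d-1)c_d\le\log C+2(\log d)^{1+\gamma}$.

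For Corollary 4.4, the instance and $k_\star$ are fixed. Conditional on the current iterate, a fresh empirical gradient is unbiased. Its variance is $O(1/N)$, uniformly near the population iterates. The population gradient is continuous there because all student columns are nonzero. The leading rank-one part of a matrix is continuous wherever its leading singular value is simple. By part 1 of Theorem 4.1 and induction on $k$, the first $k_\star$ empirical iterates converge in probability to the population iterates. The error bound follows. □
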